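\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bi}{\mathrm{i}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The smallest positive Crawford number]{The smallest positive Crawford number of an integer matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the smallest positive Crawford number of an $n\times n$ matrix with Gaussian integer entries of modulus at most $h$ is $(nh)^{-\Theta(n^2)}$, once $n$ and $h$ exceed an absolute constant. More generally, for fixed $k\ge2$ and $n,h$ above a constant depending on $k$, the smallest positive distance from the origin to the convex hull of the joint numerical range of $k$ such Hermitian matrices is $(nh)^{-\Theta(n^k)}$.
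\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A matrix $C\in\C^{n\times n}$ has \emph{numerical range} and \emph{Crawford number}
\[
\W(C)=\{\bv^*C\bv \text{ s.t. } \bv\in\C^n,\ \|\bv\|=1\},\qquad \chi(C)=\min\{|z| \text{ s.t. } z\in\W(C)\}.
\]
For a tuple $\bA=(A_1,\ldots,A_k)$ of $n\times n$ Hermitian matrices, put
\begin{equation}\label{defchi}
\chi(\bA)=\min\bigl\{\|(\langle A_1,X\rangle,\ldots,\langle A_k,X\rangle)\| \text{ s.t. } X\succeq0,\ \tr X=1\bigr\}.
\end{equation}
This is the distance from the origin to the convex hull of the joint numerical range of $\bA$. Since $\W(C)$ is convex, $\chi(A_1,A_2)=\chi(A_1+\bi A_2)$.

The Crawford number governs the sensitivity of definite generalized eigenvalue problems \cite{Ste79}. Friedland and Vinzant \cite{FV24} expressed $\chi(C)$ as the value of a semidefinite program (SDP), and deduced that it can be found within an additive error $\eps$ in time polynomial in the data and $|\log\eps|$. Such an approximation need not have a correct digit, or reveal whether $0\in\W(C)$, unless $\eps<\chi(C)$.

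Our purpose is to determine how small $\eps$ has to be. Let $\chi_k(n,h)$ be the smallest positive value of $\chi(\bA)$ over $k$-tuples of $n\times n$ Hermitian matrices whose entries are Gaussian integers of modulus at most $h$.

\begin{theorem}\label{main}
For each $k\ge2$ there are constants $c_k>0$ and $N_k$ such that, for all $n,h\ge N_k$,
\begin{equation}\label{mainineq}
\bigl(2k\sqrt n\,h\bigr)^{-n\binom{k(n-1)}{k-1}}\ \le\ \chi_k(n,h)\ \le\ (nh)^{-c_kn^k}.
\end{equation}
The second inequality is witnessed by real symmetric integer matrices. In particular, there is $c>0$ such that, for $n$ and $h$ above an absolute constant, the smallest positive value of $\chi(C)$ over $C\in\Z[\bi]^{n\times n}$ with entries of modulus at most $h$ lies between
\[
\tfrac12\bigl(8\sqrt n\,h\bigr)^{-2n(n-1)}\qquad\text{and}\qquad (nh)^{-cn^2}.
\]
\end{theorem}

As $n\binom{k(n-1)}{k-1}\le e^kn^k$, this determines $|\log\chi_k(n,h)|$ up to a factor depending only on $k$. The factor $n$ in the base $nh$ first appears at $k=2$. Indeed, a single positive definite matrix of this kind has determinant at least $1$ and trace at most $nh$, so $\chi_1(n,h)\ge e^{-1}h^{1-n}$.

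The first inequality in \eqref{mainineq} is of a known type; see \cite{PK97} and \cite[Theorem 1]{JPT13}. The new part is the second, and we know of no earlier example that reaches the exponent $n^k$ for any $k\ge 2$. The usual source of extreme numbers in SDP is Khachiyan's repeated squaring; see \cite{PK97,PT21} and \cite[Appendix D]{Mei26}. It doubles the number of digits with each variable, which for fixed $k$ is only a constant factor. For polynomial systems one can use the tower $x_{j+1}=x_j^d$ instead \cite[Example 13]{JPT13}. Abrams, Landau, Pommersheim and Srivastava \cite{ALPS22} used Mignotte's polynomials to obtain eigenvalue gaps $h^{-\Omega(n^2)}$ for nonsymmetric integer matrices. Neither of these two constructions gives a definite Hermitian pencil.

We build a tower of $d$-th powers inside a definite pencil of order $O(d)$. It has $k$ levels, although a pencil of $k$ matrices has only $k-1$ affine variables. The proof of Theorem~\ref{main} occupies Sections~\ref{subsec:lower}--\ref{subsec:proof}. Section~\ref{subsec:complexity} gives the consequences for the algorithm of \cite{FV24} and for the length of certificates of definiteness.

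\subsection{Notation}
We write $\Z[\bi]$ for the Gaussian integers and $[m]=\{1,\ldots,m\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector, or the operator norm of a matrix or quadratic form. For Hermitian matrices, $\langle A,X\rangle=\tr(AX)$, the smallest eigenvalue of $A$ is $\lambda_{\min}(A)$, and $A\succeq0$, $A\succ0$ mean that $A$ is positive semidefinite, positive definite. For $\x\in\R^k$ let $A(\x)=\sum_ix_iA_i$. The minimax theorem turns \eqref{defchi} into
\begin{equation}\label{dual}
\chi(\bA)=\max\{\lambda_{\min}(A(\x)) \text{ s.t. } \|\x\|\le1\}.
\end{equation}
Thus $\chi(\bA)>0$ if and only if $A(\x)\succ0$ for some $\x$.

From Section~\ref{subsec:real} on, our objects depend on an even integer $d\ge4$, which controls the order of the matrices, and a number $g\ge1$, which controls their entries. The words \emph{constant} and \emph{bounded} and the symbol $O(\cdot)$ refer to bounds that depend on $k$ only. In each lemma the constants in the conclusion depend only on those in the hypothesis, and each lemma is applied a bounded number of times.

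\section{Small Crawford numbers and the precision needed to detect them}\label{sec:proofs}

\subsection{The lower bound}\label{subsec:lower}
We begin with a direct proof of the first inequality in \eqref{mainineq}, using Macaulay's matrix \cite{Mac02}.

\begin{lemma}\label{lower}
Let $n,k\ge2$, $h\ge1$ and $N=\binom{k(n-1)}{k-1}$. Then $\chi_k(n,h)\ge(2k\sqrt n\,h)^{-nN}$.
\end{lemma}
\begin{proof}
Suppose that $\chi(\bA)>0$ and put $T=k\sqrt n\,h$. The form $P(\x)=\det A(\x)$ has coefficients in $\Z[\bi]\cap\R=\Z$. Expanding by rows and using Hadamard's inequality, we see that their absolute values sum to at most $T^n$.

Let $\x$ maximize $P$ subject to $A(\x)\succeq0$ and $\sum_i|x_i|^n=1$. Then $P(\x)>0$, so $A(\x)\succ0$. After changing the signs of some $A_i$ we may assume that all $x_i\ge0$. Lagrange's condition and Euler's identity give
\[
\partial_iP(\x)=z\,x_i^{n-1}\quad\text{for } i\in[k],\qquad\text{where } z=nP(\x).
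\]
There are $N$ monomials of degree $k(n-2)+1$, and each is divisible by some $x_i^{n-1}$. Replace one such factor in each monomial by $\partial_iP$. This shows that the nonzero vector of the values of these monomials at $\x$ is an eigenvector, with eigenvalue $z$, of an $N\times N$ integer matrix whose absolute row sums are at most $nT^n$. The product of the nonzero eigenvalues of this matrix is a nonzero integer. Hence $z\ge(nT^n)^{1-N}$.

Since $\tr A(\x)\le knh$, the product of the $n-1$ largest eigenvalues of $A(\x)$ is at most $e(kh)^{n-1}$. Also $\|\x\|\le\sqrt k$. By \eqref{dual},
\[
\chi(\bA)\ge\frac{P(\x)}{e\sqrt k\,(kh)^{n-1}}\ge\frac{P(\x)}{T^n}\ge(nT^n)^{-N}\ge(2T)^{-nN}.\qedhere
\]
\end{proof}

\subsection{Arithmetic with Schur complements}\label{subsec:real}
Arithmetic can be simulated in an SDP by introducing new variables for each operation \cite{TV08}. Our number of variables is fixed, so we work with Schur complements instead.

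An \emph{integer pencil} is an expression $\Phi(\x;\cdot)=\Phi_0+x_1\Phi_1+\cdots+x_m\Phi_m$, where the $\Phi_i$ are quadratic forms with integer coefficients. We allow $m=0$. Let $\Omega\subset\R^m$, and let $F(\bt)$ be a quadratic form whose coefficients are real functions on $\Omega$. An integer pencil $\Phi(\x;\bt,\bw)$ \emph{realizes} $F$ on $\Omega$ if $(\bt,\bw)$ has $O(d)$ coordinates, the coefficients of the $\Phi_i$ are $O(g)$, and for every $\x\in\Omega$
\[
\Phi(\x;0,\bw)\text{ is positive definite in }\bw\qquad\text{and}\qquad F(\bt)=\min_{\bw}\Phi(\x;\bt,\bw).
\]
The list $\bw$ of \emph{hidden} variables may be empty. Often $\Omega$ is a single point $\bp$, and then functions on $\Omega$ are just numbers. Three operations preserve realizability:
\begin{enumerate}[(i)]
\item adding two forms, using disjoint sets of hidden variables;
\item substituting $\bt=L\bt'$, where $L$ is an integer matrix with $O(d)$ columns, each of bounded $\ell_1$-norm;
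\item replacing $F(\bt,\bz)$ by $\min_{\bz}F(\bt,\bz)$, provided that $F(0,\bz)$ is positive definite.
\end{enumerate}
We use these without comment. We call a real function $\rho$ on $\Omega$
\begin{itemize}
\item \emph{realizable} if $\rho t^2$ is realizable, and \emph{two-sided} if $\rho$ and $-\rho$ are both realizable;
\item \emph{linked} if $c(z-\rho t)^2$ is realizable for some $c$ that is at least a positive constant;
\item \emph{good} if it is bounded, two-sided and linked;
\item \emph{abundant} if $\rho(t_1^2+\cdots+t_d^2)$ is realizable.
\end{itemize}
Bounded integers are good, and each coordinate $x_i$ is abundant. Realizability alone does not give abundance, since $d$ copies of a realization may need about $d^2$ hidden variables. If $\rho$ is two-sided, then $\pm2\rho tz=\pm\rho\bigl((t+z)^2-t^2-z^2\bigr)$ is realizable.

\begin{lemma}\label{arith}
Let $\rho$ and $\sigma$ be bounded.
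\begin{enumerate}[\rm(a)]
\item If $\rho$ is realizable, then so is $r\rho$ for each fixed positive rational $r$.
\item If $\rho>0$ is realizable and $\sigma$ is two-sided, then $-\sigma^2/\rho$ is realizable.
\item If $\rho$ and $\sigma$ are linked, then so are $-\rho$, $\rho+\sigma$ and $\rho\sigma$.
\item If $\rho$ and $\sigma$ are good, then so are $-\rho$, $\rho+\sigma$ and $\rho\sigma$.
\item If $\rho>0$ is two-sided and $1/\rho$ is realizable, then $\rho$ is good.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) It suffices to treat $r=1/s$ for a positive integer $s$. Choose a constant integer $K$ with $\rho+sK>0$. The minimum of $(\rho+sK)\sum_{j=1}^s(w_{j-1}-w_j)^2-Kt^2$ with $w_0=t$ and $w_s=0$ is $\rho t^2/s$.

(b) Minimize $\rho z^2-2\sigma tz$ over $z$.

(c) For $-\rho$, replace $t$ by $-t$. For the sum and the product, use
\begin{align*}
\min_w\ c(w-\rho t)^2+c'(z-w-\sigma t)^2&=\frac{(z-(\rho+\sigma)t)^2}{1/c+1/c'},\\
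\min_w\ c(w-\rho t)^2+c'(z-\sigma w)^2&=\frac{(z-\rho\sigma t)^2}{\sigma^2/c+1/c'}.
\end{align*}

(d) By (c), $-\rho$ and $\rho+\sigma$ are good and $\rho\sigma$ is linked. We claim that the square of a good function $\rho$ is two-sided. By (b), $-\rho^2$ is realizable. Let $c(z-\rho t)^2$ be realizable and choose a constant integer $K$ with $Kc\ge2$. Minimizing
\[
Kc(z-\rho t)^2+2\rho tz-z^2=\rho^2t^2+(Kc-1)(z-\rho t)^2
\]
over $z$ proves the claim. Thus $2\rho\sigma=(\rho+\sigma)^2-\rho^2-\sigma^2$ is two-sided, and by (a) so is $\rho\sigma$.

(e) The form $\rho^{-1}z^2-2zt+\rho t^2=\rho^{-1}(z-\rho t)^2$ is realizable.
\end{proof}

Suppose that $\Phi$ realizes a number $\rho$ at $\bp$. Let $\bw^\star$ minimize $\Phi(\bp;1,\bw)$ and put $\bv=(1,\bw^\star)$. We call the affine function $\ell(\x)=\Phi(\x;\bv)$ the \emph{tangent} of $\Phi$. The Schur complement $f(\x)=\min_{\bw}\Phi(\x;1,\bw)$ is smooth near $\bp$, and there $\Phi(\x;\cdot)$ is positive definite if and only if $f(\x)>0$. We have $f\le\ell$ and $f(\bp)=\ell(\bp)=\rho$, so $f$ and $\ell$ have the same gradient at $\bp$.

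We say that $\bp\in\R^m$ is \emph{pinned} if for each $j\in[m]$ there are two realizations of $0$ at $\bp$ whose tangents depend only on $x_1,\ldots,x_j$, with the coefficient of $x_j$ positive in one and negative in the other. For $m=0$ the condition is vacuous.

\begin{lemma}\label{tochi}
Let $m=k-1$, let $\bp\in\R^m$ be pinned, and let $\tau>0$ be realizable at $\bp$. There is a constant $K$ such that, for every $n\ge Kd$, there are real symmetric $n\times n$ integer matrices $M_0,\ldots,M_m$ with entries of modulus at most $Kg$ and
\[
0<\chi(M_0,\ldots,M_m)\le2\tau.
\]
\end{lemma}
\begin{proof}
Let $\Phi^{(0)}$ realize $\tau$, with tangent $\ell_0$, and put $\mu_0=1$. For $j=m,m-1,\ldots,1$ in turn, choose one of the two realizations of $0$ belonging to $j$, call it $\Phi^{(j)}$ and its tangent $\ell_j$, and choose $\mu_j\ge0$ so that $x_j$ cancels in $\ell_0+\sum_{i\ge j}\mu_i\ell_i$. The final sum is constant, and evaluation at $\bp$ gives
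\begin{equation}\label{farkas}
\ell_0(\x)+\mu_1\ell_1(\x)+\cdots+\mu_m\ell_m(\x)=\tau\qquad\text{for all }\x.
\end{equation}
Let $M(\x)=M_0+\sum_ix_iM_i$ be the block diagonal matrix of order $n$ whose blocks are the symmetric matrices of $2\Phi^{(0)},\ldots,2\Phi^{(m)}$, followed by a nonempty identity block.

Let $\bv_j$ be the vector defining $\ell_j$, extended by zeros, and let $X=\sum_{j=0}^m\mu_j\bv_j\bv_j^\top\succeq0$. By \eqref{farkas}, $\langle M_0,X\rangle=2\tau$ and $\langle M_i,X\rangle=0$ for $i\in[m]$. As $\tr X\ge1$, \eqref{defchi} gives the upper bound.

The gradients of $\ell_1,\ldots,\ell_m$ are linearly independent, so there is a direction in which all of these functions increase. After a short step from $\bp$ in this direction, the Schur complements of $\Phi^{(1)},\ldots,\Phi^{(m)}$ are positive. That of $\Phi^{(0)}$ stays positive because $\tau>0$. At this point $M(\x)\succ0$, and \eqref{dual} gives the lower bound.
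\end{proof}

\subsection{Raising to the power $d$}\label{subsec:power}
For $a\in[\frac14,4]$ define
\[
\theta(a)=\Bigl(\frac{\sqrt a-1}{\sqrt a+1}\Bigr)^d,\qquad R(a)=\sqrt a\ \frac{1+\theta(a)}{1-\theta(a)},\qquad S(a)=\sqrt a\ \frac{1-\theta(a)}{1+\theta(a)}.
\]
Then $0\le\theta(a)\le3^{-d}$, both $R(a)$ and $S(a)$ lie in $[\frac14,4]$, and
\begin{equation}\label{RS}
R(a)S(a)=a.
\end{equation}
These are classical Pad\'e approximants of $\sqrt a$. Their realization by a chain in the next lemma, and the identity \eqref{RS}, come from the theory of artificial transmission lines \cite{Bar27}; see also \cite{DK99}.

\begin{lemma}\label{line}
If a function $a\colon\Omega\to[\frac14,4]$ is abundant, then $R(a)$ and $S(a)$ are realizable. Moreover, $S$ is nondecreasing and $S(1)=1$.
\end{lemma}
\begin{proof}
By abundance, the positive definite form
\begin{equation}\label{chain}
\Lambda(w_0,\ldots,w_d)=\sum_{j=1}^d\bigl(a(w_{j-1}-w_j)^2+(w_{j-1}+w_j)^2\bigr)
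\end{equation}
is realizable. Put $\kappa=\sqrt a$, $\omega=(\kappa-1)/(\kappa+1)$, $\theta=\omega^d$ and $r_j=w_j-\omega w_{j-1}$. The $j$-th summand equals $2\kappa(w_{j-1}^2-w_j^2)+(\kappa+1)^2r_j^2$. For fixed $w_0$ and $w_d$, the only constraint on the $r_j$ is $\sum_j\omega^{d-j}r_j=w_d-\theta w_0$. Since $(\kappa+1)^2(1-\omega^2)=4\kappa$, we get
\[
\min_{w_1,\ldots,w_{d-1}}\Lambda=2\kappa(w_0^2-w_d^2)+\frac{4\kappa}{1-\theta^2}(w_d-\theta w_0)^2.
\]
This is $4R(a)t^2$ for $(w_0,w_d)=(t,-t)$ and $4S(a)t^2$ for $(w_0,w_d)=(t,t)$. Now apply Lemma~\ref{arith}(a). Since $\Lambda$ is nondecreasing in $a$, so is $S$, and $S(1)=1$ by definition.
\end{proof}

Schur complements are concave in $\x$, so the main difficulty is to change signs. The identity \eqref{RS} does this when $\sqrt a$ is two-sided. The point is that $a$ is used $d$ times, but $\sqrt a$ only a bounded number of times.

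\begin{lemma}\label{power}
Let $0<\rho\le1$ be good at $\bp\in\R^m$.
\begin{enumerate}[\rm(a)]
\item If $(1+\rho)^2$ is abundant at $\bp$, then $\rho'=R((1+\rho)^2)-(1+\rho)$ is good at $\bp$, and $0<\rho'\le\rho^d$.
\item If $\bp$ is pinned, then $\bp'=(\bp,(1+\rho)^2)\in\R^{m+1}$ is pinned, and some $\rho'$ with $0<\rho'\le\rho^d$ is good at $\bp'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The number $\kappa=1+\rho$ is good. Write $R,S,\theta$ for the values at $a=\kappa^2$.

(a) By Lemma~\ref{line}, $R$ and $S$ are realizable. By \eqref{RS} and Lemma~\ref{arith}(b), so is $-R=-\kappa^2/S$. The form
\[
Sz^2-2\kappa zt+Rt^2=S\bigl(z-\tfrac R\kappa t\bigr)^2
\]
is realizable, so $R/\kappa$ is linked. By Lemma~\ref{arith}(c), $R=\kappa\cdot R/\kappa$ is linked. Hence $R$ is good, and so is $\rho'=R-\kappa=2\kappa\theta/(1-\theta)$. Finally $0<\theta\le(\rho/2)^d$ and $d\ge4$, which give $0<\rho'\le5\theta\le\rho^d$.

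(b) A realization at $\bp$ is also one at $\bp'$, and it does not involve $x_{m+1}$. By Lemma~\ref{arith}(d), $\kappa^2$ is two-sided at $\bp$. Adding $\pm x_{m+1}t^2$ to a realization of $\mp\kappa^2$ at $\bp$ gives a realization of $0$ at $\bp'$, and the coefficient of $x_{m+1}$ in its tangent is $\pm1$. Thus $\bp'$ is pinned. At $\bp'$ the number $\kappa^2=x_{m+1}$ is abundant, so (a) applies.
\end{proof}

The first level of the tower needs no variable.

\begin{lemma}\label{startlarge}
Let $q\ge2$ be an integer and $g=q^4$. There are a pinned point $p\in\R$ and a number $\rho$, good at $p$, with $0<\rho\le q^{-d^2}$.
\end{lemma}
\begin{proof}
Start with $m=0$. For $r\in\{q,q^2\}$ we have
\[
-t^2/r=\min_z\ (rz^2-2tz),\qquad t^2/r=\min_z\ \bigl((rz-t)^2+2tz-rz^2\bigr).
\]
Also $(qz-t)^2=q^2(z-t/q)^2$. Hence $1/q$ is good. The number $(1+1/q)^2=1+2/q+1/q^2$ is realized with three hidden variables, so it is abundant. Apply Lemma~\ref{power}(a) and then Lemma~\ref{power}(b).
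\end{proof}

\subsection{Bounded entries}\label{subsec:bounded}
To obtain the base $nh$ in \eqref{mainineq}, we need the conclusion of Lemma~\ref{startlarge} with $g=1$ and $q$ as large as a power of $d$. We will make one variable $x\approx1/q$ serve the first two levels. In this subsection $g=1$, $m=1$, $q\ge16$ is a power of $4$, and
\[
d=q^2,\qquad \eta=1/q,\qquad y=qx,\qquad \Omega=\{x\in\R \text{ s.t. } 0.9\le y\le1.1\}.
\]

\begin{lemma}\label{scale}
Let $\xi$ be one of the functions $1$ and $x$, and let $s\in[d]$. Then $2^{-s}\xi$ is two-sided on $\Omega$. So is $2^s\xi$, if it is bounded on $\Omega$.
\end{lemma}
\begin{proof}
In variables $w_0,\ldots,w_s$ consider the forms
\[
D=\sum_{j=1}^s(w_j-2w_{j-1})^2,\qquad E=2\sum_{j=0}^{s-1}w_jw_{s-1-j}-\sum_{j=1}^{s-1}w_jw_{s-j},\qquad E'=2w_0w_s-E.
\]
The kernel of $D$ is spanned by $\bv=(1,2,\ldots,2^s)$. The nonzero eigenvalues of $D$ are those of the $s\times s$ tridiagonal matrix with diagonal entries $5$ and off-diagonal entries $-2$, so they are at least $1$. We have $\|E\|\le3$ and $\|E'\|\le4$. Moreover, $\nabla E(\bv)=(2^{s+1},0,\ldots,0)$ and $\nabla E'(\bv)=(0,\ldots,0,2)$. Hence $\bv$ is in the kernels of $E-2^sw_0^2$ and $E'-2^{-s}w_s^2$.

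It follows that, for a large constant integer $K$, the forms $KD\pm\xi(E'-2^{-s}w_s^2)$ are positive semidefinite with kernel $\R\bv$. So $KD\pm\xi E'$ realizes $\pm2^{-s}\xi w_s^2$, the other variables being hidden. If $2^s\xi$ is bounded, then in the same way $KD\pm\xi E$ realizes $\pm2^s\xi w_0^2$.
\end{proof}

In particular $y$, $\sqrt\eta\,y$, $\eta x$, $\sqrt\eta$, $\eta$, $\eta^2$ and $\eta^3$ are two-sided on $\Omega$.

\begin{lemma}\label{startbounded}
With these parameters, there are a pinned point $p\in\R$ and a number $\rho$, good at $p$, with $0<\rho\le q^{-d^2}$.
\end{lemma}
\begin{proof}
Put
\[
a=1+x,\qquad \delta=a-y^2,\qquad b=1+\delta.
\]
On $\Omega$, both $a$ and $b$ take values in $[\frac14,4]$. Clearly $a$ is abundant. Let $H$ be Sylvester's Hadamard matrix of order $d$, which has entries $\pm1$ and satisfies $H^\top H=q^2I_d$. Then
\[
b\|\bt\|^2=\min_{\bw}\ \bigl((2+x)\|\bt\|^2+\|\bw\|^2-2x\,\bw^\top H\bt\bigr),
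\]
so $b$ is abundant too. By Lemma~\ref{line}, $R(a)$, $S(a)$, $R(b)$ and $S(b)$ are realizable on $\Omega$.

First we choose $p$. Consider the function
\begin{equation}\label{G}
G=(1+\eta)\delta+y^2\Bigl(1-\frac1{S(b)}\Bigr)+\eta\Bigl(\frac y{S(a)}-1\Bigr).
\end{equation}
By Lemma~\ref{line}, $S(a)\ge1$, and the second term is zero or has the sign of $\delta$. At $y=0.9$ we therefore have $G\ge0.19-\eta>0$, and at $y=1.1$ we have $G\le-0.21+1.2\eta<0$. Let $p\in\Omega$ be a zero of $G$. At $p$,
\[
(1+\eta)|\delta|\le\eta|y-S(a)|\le\eta|y-\sqrt a|+\eta(\sqrt a-S(a))\le\eta|\delta|+4\eta\,\theta(a).
\]
Thus $|\delta|\le\theta(a)\le(x/4)^d\le q^{-d}$. If $\delta$ vanished at $p$, then \eqref{G} would give $S(a)=y=\sqrt a$, which is false because $a\ne1$. Hence
\begin{equation}\label{delta}
0<|\delta|\le q^{-d}\qquad\text{at }p.
\end{equation}

Next we show that $p$ is pinned. Expanding \eqref{G} and using $x/S(a)=R(a)-1/S(a)$, we find
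\[
G=1+(1+\eta)x-\eta y^2+R(a)-\frac1{S(a)}-\frac{y^2}{S(b)}.
\]
Let $\gamma=\frac43+\frac\eta2$ and $\tilde G=(1-\gamma/y)G$. From $x/y=\eta$, \eqref{RS} and the identity
\[
18y(\gamma-y)=9b-(3y-4)^2-2
\]
we obtain
\begin{equation}\label{Gtilde}
\begin{aligned}
\tilde G={}&1+\gamma x+(1+\eta)(x-\gamma\eta)-\eta y^2-\frac4{3y}-\frac\eta{2y}\\
&+R(a)-\frac{1+\frac43\eta+\frac12\eta^2}{S(a)}+\frac{R(b)}2-\frac{(3y-4)^2}{18S(b)}-\frac1{9S(b)}.
\end{aligned}
\end{equation}
In both expansions the affine part is two-sided, by Lemmas~\ref{scale} and~\ref{arith}(a). The rest is a combination, with fixed positive rational coefficients, of $R(a)$, $R(b)$ and terms $-\sigma^2/\nu$, where $\sigma\in\{1,\sqrt\eta,\eta,y,\sqrt\eta\,y,3y-4\}$ is two-sided and $\nu\in\{1,y,S(a),S(b)\}$ is positive and realizable. By Lemma~\ref{arith}(a) and (b), $G$ and $\tilde G$ are realizable on $\Omega$.

Their realizations realize $0$ at $p$. The tangents at $p$ vanish there and majorize $G$ and $\tilde G$, respectively, on $\Omega$. Now $G$ is positive at the left end of $\Omega$, and $\tilde G$ is positive at the right end because $\gamma>1.1$. So the first tangent has negative slope and the second has positive slope. Thus $p$ is pinned.

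It remains to find $\rho$. From now on we work at $p$. The equation $\tilde G=0$ expresses each of $4/(3y)$ and $1/(9S(b))$ as the sum of the other terms of \eqref{Gtilde}. Hence $1/y$ and $1/S(b)$ are realizable. So is $-1/S(b)$, by Lemma~\ref{arith}(b). By Lemma~\ref{arith}(e), $y$ and $1/S(b)$ are good. The number $\eta$ is good, since $z^2-2\eta zt+\eta^2t^2$ is realizable by Lemma~\ref{scale}. By Lemma~\ref{arith}(d), $b=2+\eta y-y^2$ is good, and so is
\[
\rho=\frac b{S(b)^2}-1=\frac{4\theta(b)}{(1-\theta(b))^2}.
\]
Here $\theta(b)=\bigl(\delta/(1+\sqrt b)^2\bigr)^d$. By \eqref{delta}, $0<\rho\le5(|\delta|/2)^d\le q^{-d^2}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{subsec:proof}
\begin{proof}
The first inequality in \eqref{mainineq} is Lemma~\ref{lower}. For the second, start from Lemma~\ref{startlarge} or Lemma~\ref{startbounded} and apply Lemma~\ref{power}(b) $k-2$ times. We obtain a pinned point of $\R^{k-1}$ and a good number $\tau$ with $0<\tau\le q^{-d^k}$. By Lemma~\ref{tochi}, there is a constant $K$ such that in both cases
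\begin{equation}\label{final}
\chi_k(n,h)\le2q^{-d^k}\qquad\text{whenever } n\ge Kd \text{ and } h\ge Kg,
\end{equation}
and the bound is witnessed by real symmetric matrices.

Let $n,h\ge N_k$, where $N_k$ is large. If $h\ge n$, use Lemma~\ref{startlarge} with $d=2\lfloor n/(2K)\rfloor$ and $q=\lfloor(h/K)^{1/4}\rfloor$. If $h<n$, use Lemma~\ref{startbounded} with $q$ the largest power of $4$ such that $Kq^2\le n$. In both cases $d\ge n/(16K)$ and $q\ge(nh)^{1/10}$, so \eqref{final} gives the second inequality.

If $C\in\Z[\bi]^{n\times n}$ has entries of modulus at most $h$, then $2\chi(C)=\chi(C+C^*,\bi(C^*-C))$, and Lemma~\ref{lower} applies with $k=2$ and $2h$ in place of $h$. For the other bound take $C=A_1+\bi A_2$, where $(A_1,A_2)$ is the real pair just constructed for $h/2$.
\end{proof}

\begin{example}[$d=4$]\label{ex}
We display one level of the tower. For $1<\kappa\le2$ let $C=A+\bi B$, where
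\[
A=\begin{bmatrix}\kappa^2&0&0&0&0\\0&2-4\kappa&1&0&-1\\0&1&2&1&0\\0&0&1&2&1\\0&-1&0&1&2\end{bmatrix},\qquad
B=\begin{bmatrix}-1&0&0&0&0\\0&2&-1&0&1\\0&-1&2&-1&0\\0&0&-1&2&-1\\0&1&0&-1&2\end{bmatrix}.
\]
The lower block of $A+xB$ is the matrix of $\Lambda(t,w_1,w_2,w_3,-t)-4\kappa t^2$, with $a=x$ in \eqref{chain}. At $x=\kappa^2$ its Schur complement is $4(R(\kappa^2)-\kappa)>0$. Hence $A+xB\succ0$ for $x$ slightly below $\kappa^2$. The tangent of this block has positive slope, which is cancelled by a multiple of the first block $\kappa^2-x$. As in Lemma~\ref{tochi},
\[
0<\chi(C)\le4(R(\kappa^2)-\kappa)\le4(\kappa-1)^4.
\]
A chain of length $d$ gives the exponent $d$, and still only two entries depend on $\kappa$. The construction above replaces such entries by Schur complements of integer matrices of order $O(d)$. This allows $\kappa-1$ itself to be as small as $q^{-d}$.
\end{example}

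\subsection{Complexity consequences}\label{subsec:complexity}
By \cite[Theorem 3]{FV24}, for $C\in\Z[\bi]^{n\times n}$ an $\eps$-approximation of $\chi(C)$ can be computed in time polynomial in $n$, the bit sizes of the entries, and $|\log\eps|$. By Theorem~\ref{main}, a suitable $\eps$ with $|\log\eps|=O(n^2\log(nh))$ decides whether $0\in\W(C)$, and $s$ further bits give a nonzero $\chi(C)$ with relative error at most $2^{-s}$. For $n$ and $h$ above a constant, this order of precision cannot be lowered: if $\eps\ge(nh)^{-cn^2}$, then $0$ is a valid $\eps$-approximation of $\chi(C)$ for some $C$ with $0\notin\W(C)$. This statement concerns precision, and is not a lower bound on running time.

Algorithms that test definiteness, such as the arc algorithm of \cite{GHT09}, return a positive definite combination of the matrices. General upper bounds on the size of solutions of semidefinite systems were given by Porkolab and Khachiyan \cite{PK97}. Our examples give a lower bound on the length of any integer certificate. Let $\beta_k(n,h)$ be the least number $\beta$ with the following property: every tuple $\bA$ as in the definition of $\chi_k(n,h)$ with $\chi(\bA)>0$ has a vector $\bu\in\Z^k$ with $A(\bu)\succ0$ and $\|\bu\|_\infty\le\beta$.

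\begin{theorem}\label{cert}
For each $k\ge2$ there are constants $c_k',c_k''>0$ such that, for $n$ and $h$ above a constant depending on $k$,
\[
h^{c_k'n^k}\le\beta_k(n,h)\le(nh)^{c_k''n^k}.
\]
In particular, if also $h\ge n$, the shortest such certificate has $\Theta(n^k\log h)$ bits in the worst case.
\end{theorem}
\begin{proof}
Let $\x$ attain the maximum in \eqref{dual}, and round $(knh/\chi(\bA))\x$ to a nearest integer vector $\bu$. Since $\|A_i\|\le nh$, we have $\lambda_{\min}(A(\bu))\ge knh-knh/2>0$. The upper bound now follows from Lemma~\ref{lower}.

For the lower bound use the construction that starts from Lemma~\ref{startlarge}, with $d=2\lfloor n/(2K)\rfloor$ and $q=\lfloor(h/K)^{1/4}\rfloor$ for a large constant $K$. The first coordinate of the pinned point is
\[
p_1=\Bigl(1+\frac{2(1+1/q)}{(2q+1)^d-1}\Bigr)^2,
\]
a rational number with denominator at most $q^2(2q+1)^{2d}\le q^{8d}$. The two tangents belonging to $j=1$ are $\pm(x_1-p_1)$. In the proof of Lemma~\ref{tochi}, add to $\Phi^{(0)}$ the realization of $0$ with tangent $-\ell_1$. The sum still realizes $\tau$, and \eqref{farkas} holds with $\mu_1$ increased by $1$. So we may assume that $\mu_1\ge1$.

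Suppose that $u_0M_0+\cdots+u_mM_m\succ0$ with all $u_i\in\Z$. The identity block gives $u_0>0$. At $\x=(u_1,\ldots,u_m)/u_0$ all the pencils $\Phi^{(j)}$ are positive definite, so all $\ell_j(\x)$ are positive. By \eqref{farkas},
\[
0<|u_1/u_0-p_1|=\ell_1(\x)<\tau\le q^{-d^k}.
\]
A nonzero difference $u_1/u_0-p_1$ has modulus at least $1/(u_0q^{8d})$. Hence $u_0>q^{d^k-8d}$, which gives the lower bound.
\end{proof}

We have not optimized the constants. Each level of the tower multiplies the order of the matrices by a constant factor, so our $c_k$ decreases rapidly with $k$. We do not know the best constant in the exponent even for $k=2$, nor whether the second inequality in \eqref{mainineq} holds for $h=1$.

\begin{thebibliography}{99}

\bibitem{ALPS22} A. Abrams, Z. Landau, J. Pommersheim and N. Srivastava, On eigenvalue gaps of integer matrices, arXiv:2212.07032.

\bibitem{Bar27} A. C. Bartlett, An extension of a property of artificial lines, \emph{Philos. Mag.} (7) 4 (1927), 902--907.

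\bibitem{DK99} V. Druskin and L. Knizhnerman, Gaussian spectral rules for the three-point second differences: I, \emph{SIAM J. Numer. Anal.} 37 (1999), 403--422.

\bibitem{FV24} S. Friedland and C. Vinzant, A semidefinite programming characterization of the Crawford number, arXiv:2403.08617.

\bibitem{GHT09} C.-H. Guo, N. J. Higham and F. Tisseur, An improved arc algorithm for detecting definite Hermitian pairs, \emph{SIAM J. Matrix Anal. Appl.} 31 (2009), 1131--1151.

\bibitem{JPT13} G. Jeronimo, D. Perrucci and E. Tsigaridas, On the minimum of a polynomial function on a basic closed semialgebraic set and applications, \emph{SIAM J. Optim.} 23 (2013), 241--255; numbering as in arXiv:1112.0544.

\bibitem{Mac02} F. S. Macaulay, Some formulae in elimination, \emph{Proc. London Math. Soc.} 35 (1902), 3--27.

\bibitem{Mei26} A. Meiburg, $\exists\mathbb{R}\subseteq\mathsf{CH}$, arXiv:2610.10514.

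\bibitem{PT21} G. Pataki and A. Touzov, How do exponential size solutions arise in semidefinite programming?, arXiv:2103.00041.

\bibitem{PK97} L. Porkolab and L. Khachiyan, On the complexity of semidefinite programs, \emph{J. Global Optim.} 10 (1997), 351--365.

\bibitem{Ste79} G. W. Stewart, Perturbation bounds for the definite generalized eigenvalue problem, \emph{Linear Algebra Appl.} 23 (1979), 69--85.

\bibitem{TV08} S. P. Tarasov and M. N. Vyalyi, Semidefinite programming and arithmetic circuit evaluation, \emph{Discrete Appl. Math.} 156 (2008), 2070--2078.

\end{thebibliography}
\end{document}
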